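\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arccosh}{arccosh}

\newcommand{\treeAlg}{\emph{Recentering-Tree}}
\newcommand{\tableAlg}{\emph{Reweighting-Table}}
\newcommand{\domAlg}{\emph{Dominant-Neighbor}}
\newcommand{\softAlg}{\emph{Soft-Rank-Sampler}}
\newcommand{\centerAlg}{\emph{Find-Center}}

\title{Soft Nearest Neighbor Search in Negatively Curved Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

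\begin{document}
\maketitle

\begin{abstract}
Models built on hyperbolic embeddings often use a soft form of nearest neighbor search, in which each of $n$ data points $x$ receives weight $e^{-\beta d(q,x)}$. We consider estimating the total weight and sampling a point in proportion to its weight. For constant $\beta$, we solve both problems with near-linear space and polylogarithmically many geometric operations per query, in every complete simply connected manifold of curvature at most $-1$. Nothing is assumed about the dimension or the spread of the data. We also determine how the query cost grows with $\beta$. It is $(2+\eta)^{\beta}\,\mathrm{polylog}\,n$ for every $\eta>0$, with space $2^{O_\eta(\beta)}n\,\mathrm{polylog}\,n$, and the base $2$ is optimal under the Orthogonal Vectors Conjecture. For curvature in $[-b^2,-1]$ the base drops to $2^{1-1/b}$. As a consequence, attention in negatively curved spaces takes almost linear time for $\beta=o(\log n)$, and the threshold for truly subquadratic time is $\beta=\log_2 n$.
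\end{abstract}

\section{Introduction}

This paper is about soft nearest neighbor search. A dataset $\D$ of $n$ points is preprocessed so that, for a query $q$, we can estimate
\[
Z(q)=\sum_{x\in\D}e^{-\beta d(q,x)}
\]
to small relative error and draw $x$ with probability $e^{-\beta d(q,x)}/Z(q)$. Ordinary nearest neighbor search is the limit $\beta\to\infty$. The soft problem is basic to learning in hyperbolic space. Poincar\'e embeddings are trained with these weights at $\beta=1$ \cite{NK17}, and hyperbolic attention averages values with them \cite{GDM19}. Direct evaluation for $n$ queries takes $n^2$ distance computations.

Wu and Charikar \cite{WC20} looked for provably efficient search over hyperbolic embeddings, and for the features of negative curvature that algorithms can use. They reduced hyperbolic search to Euclidean search in two ways, by recentering balls and by cutting the dataset into spherical shells. Both reductions rest on the distance formula of the Poincar\'e ball, so they are tied to constant curvature, and both inherit the cost of Euclidean search in high dimension.

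For the soft problem, negative curvature turns out to be an advantage. In high-dimensional Euclidean space, $n$ soft queries need $n^{2-o(1)}$ time already at $\beta=1$, assuming the Orthogonal Vectors Conjecture. We show that in \emph{every} complete simply connected manifold of curvature at most $-1$, a query needs only
\[
(2+\eta)^{\beta}\,\mathrm{polylog}\,n
\]
operations, using $2^{O_\eta(\beta)}n\,\mathrm{polylog}\,n$ space. An operation is a distance computation or a similar primitive, and the dimension enters only through the cost of these primitives. The samples are exact. The diameter of the data is unrestricted, so the weights may concentrate on a single point. If the curvature is also at least $-b^2$, then $2$ can be replaced by $2^{1-1/b}$, which gives $(1+\eta)^\beta$ in hyperbolic space itself.

The base $2$ has a geometric meaning. If two points make a right angle at $o$, the path between them through $o$ is longer than the geodesic by an amount between $0$ and $\ln 2$. The exact amount depends on curvature that cannot be seen from $o$, and it changes a weight by up to $e^{\beta\ln 2}=2^\beta$. We show that this is essentially the only loss an algorithm must suffer, and we give explicit manifolds on which it cannot be avoided under the same conjecture. For attention, this locates a sharp transition at $\beta=\log_2 n$.

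\section{Related Work}

Krauthgamer and Lee \cite{KL06} find nearest neighbors with constant additive error in Gromov hyperbolic spaces by recursing on separator points. They need a local doubling condition, which costs a factor exponential in the dimension. The data structures of \cite{KW24,PV24} for hyperbolic space are also exponential in the dimension. For high dimension and constant curvature there are the reductions of \cite{WC20} and the locality sensitive hashing of \cite{DGL26}. Hyperbolic attention can be made to run in linear time by replacing the kernel with a separable one, as in \cite{YZLW26}. How accurately the original attention can be approximated at scale is raised in \cite[Section 7.4]{Alv26}.

The closest earlier result is that of Backurs, Charikar, Indyk and Siminelakis \cite{BCIS18}. For Euclidean kernels that decay polynomially with degree $t$, they estimate kernel sums in time $2^{O(t)}/\eps^2$ times factors polylogarithmic in $n$ and the aspect ratio. They also give a reduction to near neighbor search for other distances; see \cite{CS17,CKNS20,CKW24} for related results. Inside one shell of \cite{WC20}, the weight $e^{-\beta d}$ is within $2^{O(\beta)}$ of a kernel of this kind. So in constant curvature these two papers together already give query time $2^{O(\beta)}$ times a polynomial in $\log n$ and the hyperbolic radius of the data. Our contributions beyond this are arbitrary variable curvature, independence of the radius, and the optimal exponential rate in $\beta$. For dot product attention, Alman and Song \cite{AS23} found a transition at entries of order $\sqrt{\log n}$. Their algorithm needs scores of bounded range, which ours does not. Hardness of Euclidean kernel sums via closest pair problems appears in \cite{BIS17}.

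We borrow several ideas. Hashing by a random hyperplane is from \cite{Cha02}. Centering the data before a random cut appears in sphere separators \cite{MTTV97} and in data-dependent hashing \cite{AR15,KNT21}, and passing to the tangent space at a barycenter is standard in the study of nonlinear spectral gaps \cite{IN05}. Our level-by-level analysis of a partition tree resembles \cite{DS15}. Recovering heavy points from subsamples follows \cite{CKNS20}. We also use multiplicative weights \cite{AHK12} and tables indexed by short sketches \cite{KOR00}.

\section{Problem formulation and approach overview}

Let $M$ be a complete simply connected Riemannian manifold with sectional curvature in $[-b^2,-1]$, where $1\le b\le\infty$. The value $b=\infty$ means that there is no lower bound, and $b=1$ is hyperbolic space $\Hyp_r$. Write $d$ for the distance and
\[
\delta_b=(1-1/b)\ln 2 .
\]
The dataset $\D$ has $n\ge2$ labeled points. Each has an arbitrary offset $h(x)\in\R$, which lets us handle weighted data. The \emph{score} of $x$ seen from $q$ is $s_q(x)=d(q,x)+h(x)$.

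Fix $\beta\ge1$. A kernel $f:\R\to(0,\infty)$ is \emph{$\beta$-tame} if
\[
e^{-\beta t}f(s)\le f(s+t)\le f(s)\qquad\text{for all } s\in\R,\ t\ge0 .
\]
Examples are the softmax kernel $e^{-\beta s}$ and the sigmoid kernel $1/(1+e^{\beta s+c})$, the two choices made in \cite{GDM19}. A query consists of $q\in M$ and a $\beta$-tame $f$. We want to estimate $Z(q)$ and to sample from $\pi_q$, where
\[
Z(q)=\sum_{x\in\D}f(s_q(x)),\qquad \pi_q(x)=\frac{f(s_q(x))}{Z(q)} .
\]

We charge unit time for an operation on real numbers, for evaluating $f$, $d$, $\exp_o$ or $\log_o=\exp_o^{-1}$, for adding, scaling or taking inner products of vectors, and for drawing a uniform real or a standard Gaussian tangent vector. A point or vector takes unit space. In $\Hyp_r$ each of these units is $O(r)$ real operations or words. We do not analyze rounding errors. The notation $\tO$ hides a fixed power of $\log n$ and a constant depending only on a slack parameter $\eta\in(0,1)$. Throughout, $\gamma=\eta/10$.

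\subsection{Preliminaries}

Let $u_o(x)\in T_oM$ be the unit vector pointing from $o$ to $x$, and let $u_o(o)$ be an arbitrary fixed unit vector. Let $\angle_o(x,y)$ be the angle between $u_o(x)$ and $u_o(y)$. The \emph{excess}
\[
\ex_o(x,y)=d(x,o)+d(o,y)-d(x,y)
\]
is the cost of a detour through $o$. It lies between $0$ and $2\min\{d(o,x),d(o,y)\}$, and
\begin{equation}\label{eq:score}
s_q(x)=d(q,o)+s_o(x)-\ex_o(q,x).
\end{equation}
Let $E(A,B,\theta)$ be the excess in the hyperbolic plane when the two distances from $o$ are $A,B$ and the angle at $o$ is $\theta$.

\begin{lemma}\label{lem:excess}
Let $A=d(o,x)$, $B=d(o,y)$, $\theta=\angle_o(x,y)$ and $E=E(A,B,\theta)$. Then:
\begin{enumerate}
\item[(a)] $E/b\le\ex_o(x,y)\le E$.
\item[(b)] $\sin^2(\theta/2)\le e^{-E}$.
\item[(c)] $e^{-E}=\Phi(e^{-2A},e^{-2B},\theta)$ for an explicit continuous function $\Phi\ge0$ on the compact set $[0,1]^2\times[0,\pi]$.
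\end{enumerate}
\end{lemma}

\begin{proof}
By the Rauch and Toponogov comparison theorems \cite{Pet16}, $d(x,y)$ is at least the third side of the triangle with data $A,B,\theta$ in curvature $-1$, and at most the third side in curvature $-b^2$. Thus $\ex_o(x,y)\le E$ and, for finite $b$, $\ex_o(x,y)\ge E(bA,bB,\theta)/b$. The triangle inequality shows that $E$ is nondecreasing in $A$ and $B$. This proves (a).

Put $\sigma=\sin^2(\theta/2)$ and $\bar d=A+B-E$. The hyperbolic law of cosines reads
\begin{equation}\label{eq:cos}
\cosh\bar d=\sigma\cosh(A+B)+(1-\sigma)\cosh(A-B).
\end{equation}
Since $e^{-t}(\cosh t-1)=(1-e^{-t})^2/2$ is increasing,
\begin{equation}\label{eq:mono}
\cosh t-1\ge e^{t-t'}(\cosh t'-1)\qquad(t\ge t'\ge0).
\end{equation}
Hence $\cosh(A+B)-1\ge e^E(\cosh\bar d-1)\ge e^E\sigma(\cosh(A+B)-1)$. This gives (b) unless $A=B=0$, in which case $E=0$ and (b) is trivial.

For (c), put $a=e^{-2A}$, $c=e^{-2B}$ and $z=e^{-E}$. Multiplying \eqref{eq:cos} by $2e^{-A-B}$ gives $z+ac/z=Y$, where $Y=\sigma(1+ac)+(1-\sigma)(a+c)$. As $\bar d\ge0$, we have $z\ge ac/z$, so
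\[
z=\Phi(a,c,\theta):=\tfrac12\bigl(Y+\sqrt{Y^2-4ac}\bigr).
\]
On the whole compact set $Y\ge2\sqrt{ac}$, so $\Phi$ is continuous there.
\end{proof}

\begin{definition}[Center]
Let $v_o(x)=\min\{1,4d(o,x)\}\,u_o(x)$. A point $o$ is an $\alpha$-center of a probability distribution $\mu$ on $\D$ if $\|\sum_x\mu(x)v_o(x)\|\le\alpha$.
\end{definition}

\begin{lemma}\label{lem:center}
Let $o$ be a $\frac18$-center of $\mu$ and let $y\in M$. With probability at least $1/4$, a point $x\sim\mu$ satisfies $d(o,x)\le1/4$ or $\angle_o(x,y)\ge\pi/3$. Every such $x$ has $\ex_o(x,y)\le\ln4$.
\end{lemma}

\begin{proof}
The variable $\ip{u_o(y)}{v_o(x)}$ is at least $-1$ and has mean at most $1/8$. If it is at most $1/2$ with probability $P$, then $-P+(1-P)/2\le1/8$, so $P\ge1/4$. On this event one of the two alternatives holds. The first gives excess at most $1/2$, and the second gives excess at most $\ln4$ by Lemma~\ref{lem:excess}.
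\end{proof}

Centers always exist, and they are computed only during preprocessing. We say that \emph{centers cost $\Gamma$}, where $\Gamma\ge1$, if an $\alpha$-center of any distribution on $s$ data points can be found in expected time $O_\alpha(\Gamma s)$. The routine \centerAlg{} in the appendix achieves $\Gamma=b$, and it needs the lower curvature bound only near the data. In particular $\Gamma=1$ in $\Hyp_r$.

\subsection{Overall approach}

One quantity bounds the weight of a point under all tame kernels at once.

\begin{definition}[Soft rank]
For a query point $q$ and $p\in S\subseteq\D$, the soft rank of $p$ in $S$ is
\[
N_\beta(p;S)=\sum_{x\in S}\min\bigl\{1,e^{-\beta(s_q(x)-s_q(p))}\bigr\}\in[1,|S|].
\]
We call $p$ dominant in $S$ if $N_\beta(p;S)<2$.
\end{definition}

For a $\beta$-tame $f$, the term indexed by $x$ is at most $f(s_q(x))/f(s_q(p))$. Therefore
\begin{equation}\label{eq:rank}
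\pi_q(p)\le1/N_\beta(p;\D).
\end{equation}
A dominant point $p$ has the smallest score in $S$, stays dominant in every subset containing it, and satisfies
\begin{equation}\label{eq:count}
|\{x\in S:s_q(x)\le s_q(p)+t\}|\le2e^{\beta t}\qquad(t\ge0).
\end{equation}

Random subsampling reduces our problem to finding dominant points. \emph{The first idea is that a random hyperplane through a center $o$ rarely separates $q$ from $p$ unless $o$ is nearly on the geodesic between them.} So a cut either keeps the pair together or reveals a point from which their distance can be read off. \emph{The second idea is that inside a spherical shell, the center of a large set cannot be near the geodesic from $q$ to a dominant point.} Otherwise a quarter of the set would compete with $p$, against \eqref{eq:count}. This isolates $p$ among $2^{O(\beta)}$ points. On so small a set we can afford a table of polynomial size, which brings the uncertainty in the score down to $\delta_b$.

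The results are organized as follows.
\begin{itemize}
\item \domAlg{} finds a dominant point in a few lists of length about $e^{\delta_b\beta}$ (Theorem~\ref{thm:dom}). It combines \treeAlg{} with \tableAlg{}.
\item \softAlg{} answers soft queries in time $\tO(e^{(\delta_b+\eta)\beta})$. This is our main result (Theorem~\ref{thm:main}), and it yields fast attention (Theorem~\ref{thm:att}).
\item For $b=\infty$, the base $2$ and the attention threshold $\beta=\log_2n$ are optimal under the Orthogonal Vectors Conjecture (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Recentering trees and spherical shells}

\treeAlg{}, Algorithm~\ref{alg:tree}, moves to a center of the current set and cuts the tangent space there. Let $\lambda=0.99$. At a node with center $o$ and vector $g$, a query $q$ moves to the child given by $\sign\ip{g}{u_o(q)}$, and stops if that child is empty. We say that $q$ and $p$ \emph{part} at a node on this path if $p$ belongs to its set but not to the set of the chosen child. A path has at most $H=1+\lceil100\ln n\rceil$ nodes.

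\begin{algorithm}[ht]
\caption{\treeAlg}\label{alg:tree}
\begin{algorithmic}[1]
\REQUIRE nonempty set $S\subseteq\D$, leaf size $m\ge0$
\IF{$|S|\le m$}
\STATE \textbf{Return} a leaf with set $S$
\ENDIF
\STATE $o\leftarrow$ a $\frac18$-center of the uniform distribution on $S$
\REPEAT
\STATE $g\leftarrow$ a standard Gaussian vector in $T_oM$
\STATE $S_\pm\leftarrow\{x\in S: d(o,x)>1/4,\ \sign\ip{g}{u_o(x)}=\pm\}$
\UNTIL{$|S_+|\le\lambda|S|$ and $|S_-|\le\lambda|S|$}
\STATE \textbf{Return} a node $(S,o,g)$, with subtrees built on the nonempty sets among $S_\pm$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Each trial of the loop succeeds with probability at least $1/16$. Given $S$ and $o$, a query $q$ and a point $p\in S$ part with probability at most $16e^{-\ex_o(q,p)/2}$.
\end{lemma}

\begin{proof}
A Gaussian hyperplane separates two unit vectors at angle $\theta$ with probability $\theta/\pi$. Fix $y\in S$ with $d(o,y)>1/4$. By Lemma~\ref{lem:center}, at least $|S|/4$ points each miss the child of $y$ with probability at least $1/3$. Summing over $y$ gives $\Ex[|S_+|^2+|S_-|^2]\le\frac{11}{12}|S|^2$. By Markov's inequality a trial fails with probability at most $11/(12\lambda^2)<15/16$.

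If $d(o,p)\le1/4$, the excess is at most $1/2$ and the claimed bound exceeds $1$. Otherwise let $\theta=\angle_o(q,p)$. By Lemma~\ref{lem:excess}, one trial separates $q$ from $p$ with probability $\theta/\pi\le\sin(\theta/2)\le e^{-\ex_o(q,p)/2}$. Conditioning on success multiplies this by at most $16$.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $t_0=2\ln(32H)$, and build \treeAlg{} on $S$ with leaf size $0$. For any $q$ and $p\in S$, with probability at least $1/2$ some node on the path of $q$ contains $p$ and has a center $o$ with $\ex_o(q,p)\le t_0$.
\end{lemma}

\begin{proof}
The pair must part at some node. At each of the $H$ depths, the probability that it parts at a node of excess greater than $t_0$ is at most $16e^{-t_0/2}=1/(2H)$.
\end{proof}

This lemma already gives a dimension-free counterpart of the separator search of \cite{KL06}. Store at each node the point minimizing $s_o$. By \eqref{eq:score}, with probability $1/2$ one of the $O(\log n)$ stored points on the path is a nearest neighbor up to additive error $2\ln\ln n+O(1)$. For soft search such an error would cost $(\log n)^{2\beta}$. Spherical shells remove this loss. From now on let
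\[
m=\bigl\lceil(10^5/\gamma)^{2\beta}\bigr\rceil .
\]

\begin{lemma}\label{lem:shell}
Suppose that $S\subseteq\{x:a\le s_o(x)<a+1\}$ for some $o\in M$ and $a\in\R$, and that $p$ is dominant in $S$ for $q$. Build \treeAlg{} on $S$ with leaf size $m$. With probability at least $e^{-\gamma\beta}$, the query reaches a leaf containing $p$.
\end{lemma}

\begin{proof}
Consider a node with set $S'\ni p$ and center $o'$. By Lemma~\ref{lem:center} with $y=o$, at least $|S'|/4$ points $x\in S'$ have $\ex_{o'}(x,o)\le\ln4$. For these points,
\[
s_{o'}(x)\le s_o(x)-d(o,o')+\ln4\le s_o(p)-d(o,o')+3\le s_{o'}(p)+3 .
\]
Put $t=\ex_{o'}(q,p)$. By \eqref{eq:score},
\[
s_q(x)\le d(q,o')+s_{o'}(p)+3=s_q(p)+t+3 .
\]
Now \eqref{eq:count} gives $|S'|\le8e^{\beta(t+3)}$. By Lemma~\ref{lem:split} and $\beta\ge1$, the pair parts at this node with probability at most
\[
16e^{-t/2}\le16e^{3/2}(8/|S'|)^{1/(2\beta)}\le250\,|S'|^{-1/(2\beta)} .
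\]

Say that the node has class $j\ge0$ if $m\lambda^{-j}<|S'|\le m\lambda^{-j-1}$. For class $j$, the bound above is at most $\phi_j=(\gamma/400)\lambda^{j/(2\beta)}$. A child is a leaf or has a smaller class than its parent. By induction on the class, the pair reaches a leaf together with probability at least $\prod_{j\ge0}(1-\phi_j)$. Concavity of $s\mapsto1-\lambda^s$ gives $1-\lambda^{1/(2\beta)}\ge1/(200\beta)$, so $\sum_j\phi_j\le\gamma\beta/2$. Since $1-\phi_j\ge e^{-2\phi_j}$, the product is at least $e^{-\gamma\beta}$.
\end{proof}

\section{Finding dominant neighbors}

Scanning a leaf would cost $m=2^{O(\beta)}$. \tableAlg{}, Algorithm~\ref{alg:table}, reduces the base of the exponential to its optimal value. It is a binary tree in which each step shifts weight toward the side of the query and then recenters. As long as $q$ and $p$ make a clearly acute angle at the center, the weight of $p$ tends to grow. So the query soon meets a center at which the angle is nearly right or obtuse.

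Set $\alpha=\gamma/10$. By uniform continuity, fix $\omega\in(0,1)$, depending only on $\gamma$, such that $\Phi$ changes by at most $\gamma$ when each argument changes by at most $\omega$. Let
\[
T=\Bigl\lceil\frac{4\ln m}{\alpha^2}\Bigr\rceil,\qquad
\ell=\Bigl\lceil\frac{\pi^2\ln(8m)}{2\omega^2}\Bigr\rceil,\qquad
K=\bigl\lceil2e^{(\delta_b+6\gamma)\beta}\bigr\rceil .
\]
Both $T$ and $\ell$ are $O_\eta(\beta)$. Each node has a center $o$ and Gaussian vectors $g,g_1,\dots,g_\ell$. The \emph{signature} of $q$ at the node consists of the signs of $\ip{g_i}{u_o(q)}$ for $1\le i\le\ell$, and the number $\hat a$ obtained by rounding $e^{-2d(o,q)}$ down to a multiple of $\omega$. Given a signature and a data point $x$, let $\hat\theta_x$ be $\pi$ times the fraction of the signs that differ from those of $x$, and define
\[
\hat E_x=-\ln\bigl(\Phi(\hat a,e^{-2d(o,x)},\hat\theta_x)+\gamma\bigr),\qquad
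w(x)=s_o(x)-\hat E_x/b .
\]
For $b=\infty$ we have $w=s_o$, and signatures are not needed.

\begin{algorithm}[ht]
\caption{\tableAlg}\label{alg:table}
\begin{algorithmic}[1]
\REQUIRE nonempty set $S\subseteq\D$ with $|S|\le m$
\STATE Create a complete binary tree of depth $T$, with the uniform distribution on $S$ at the root
\FORALL{nodes, from the root down, with $\mu$ the distribution at the node}
\STATE $o\leftarrow$ an $\alpha$-center of $\mu$
\STATE Draw independent standard Gaussians $g,g_1,\dots,g_\ell\in T_oM$
\STATE For each possible signature, store a list of the $\min\{K,|S|\}$ points with least $w$
\STATE Give the children, if any, the distributions $\mu_\pm(x)\propto\mu(x)\exp(\pm\alpha\ip{g}{v_o(x)})$
\ENDFOR
\STATE \textbf{Query:} descend by $\sign\ip{g}{u_o(q)}$, and at each node return a pointer to the list for the signature of $q$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:table}
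\tableAlg{} has size $2^{O_\eta(\beta)}$ and is built in expected time $\Gamma2^{O_\eta(\beta)}$. A query returns $T+1$ lists in time $O_\eta(\beta^2)$. If $p$ is dominant in $S$, it belongs to one of them with probability at least $1/2$.
\end{lemma}

\begin{proof}
There are fewer than $2^{T+1}$ nodes and at most $2^\ell(1+1/\omega)$ signatures per node, and a query takes time $O(T\ell)$. This gives the resource bounds.

\emph{Reaching a good node.} Call a node \emph{good} if $\ip{u_o(q)}{v_o(p)}\le5\alpha$. Condition on everything up to the choice of the center at a node on the path of $q$, and put
\[
X_x=\sign\ip{g}{u_o(q)}\cdot\ip{g}{v_o(x)},\qquad\kappa=\sqrt{2/\pi}.
\]
Then $\Ex X_x=\kappa\ip{u_o(q)}{v_o(x)}$ and $\Ex\cosh(\alpha X_x)\le e^{\alpha^2/2}\le1+\alpha^2$. The inequality $e^y\le1+y+2(\cosh y-1)$ holds for all real $y$. With the definition of a center, it gives
\[
\Ex\sum_x\mu(x)e^{\alpha X_x}\le1+\kappa\alpha^2+2\alpha^2 .
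\]
The next distribution on the path is $\mu'(x)\propto\mu(x)e^{\alpha X_x}$. If the node is not good, Jensen's inequality therefore yields
\[
\Ex[\ln\mu'(p)-\ln\mu(p)]\ge5\kappa\alpha^2-\kappa\alpha^2-2\alpha^2\ge\alpha^2 .
\]
Let $\mu_i$ be the distribution at depth $i$ on the path. Let $J$ be the depth of the first good node, or $T$ if there is none. Summing the increments over the depths $i<J$ gives
\[
\alpha^2\,\Ex J\le\Ex\ln\mu_J(p)-\ln\mu_0(p)\le\ln m .
\]
Thus $\Pr[J=T]\le1/4$, and the path has a good node with probability at least $3/4$.

\emph{The list at a good node.} Consider the first good node. Write $\theta_x=\angle_o(q,x)$ and $E_x=E(d(o,q),d(o,x),\theta_x)$. If $d(o,p)\le1/4$ then $E_p\le1/2$. Otherwise $\cos\theta_p\le5\alpha$, and Lemma~\ref{lem:excess}(b) gives $e^{-E_p}\ge(1-5\alpha)/2$. In both cases
\[
E_p\le\ln2+\gamma,\qquad\text{and so}\qquad e^{-E_p}\ge2/5 .
\]
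The vectors $g_1,\dots,g_\ell$ played no part in selecting this node. By Hoeffding's inequality and a union bound, with probability at least $1-2me^{-2\ell\omega^2/\pi^2}\ge3/4$ we have $|\hat\theta_x-\theta_x|\le\omega$ for all $x\in S$. In that case $e^{-E_x}\le e^{-\hat E_x}\le e^{-E_x}+2\gamma$. Hence $\hat E_x\le E_x$ for all $x$, and $\hat E_p\ge E_p-5\gamma$. By \eqref{eq:score} and Lemma~\ref{lem:excess}(a),
\begin{align*}
s_q(x)&\le d(q,o)+s_o(x)-E_x/b\le d(q,o)+w(x)\qquad\text{for all }x\in S,\\
d(q,o)+w(p)&\le s_q(p)+E_p-(E_p-5\gamma)/b\le s_q(p)+\delta_b+6\gamma .
\end{align*}
So $w(x)\le w(p)$ implies $s_q(x)\le s_q(p)+\delta_b+6\gamma$. By \eqref{eq:count} there are at most $K$ such points, and $p$ is in the list. The total probability is at least $9/16$.
\end{proof}

\domAlg{}, Algorithm~\ref{alg:dom}, puts the three stages together, with fresh randomness in each component.

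\begin{algorithm}[ht]
\caption{\domAlg}\label{alg:dom}
\begin{algorithmic}[1]
\REQUIRE nonempty set $G\subseteq\D$
\STATE Build the outer tree, \treeAlg{} on $G$ with leaf size $0$
\FORALL{outer nodes $(S,o,g)$ and integers $0\le j\le t_0$}
\STATE $S_j\leftarrow\{x\in S: j\le s_o(x)-\min_{y\in S}s_o(y)<j+1\}$
\STATE If $S_j\ne\emptyset$, build a shell tree, \treeAlg{} on $S_j$ with leaf size $m$
\STATE Build \tableAlg{} on each leaf of the shell tree
\ENDFOR
\STATE \textbf{Query:} descend the outer tree, descend every shell tree of each node visited, and query the table of every leaf reached
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dom}
\domAlg{} has size $\tO(2^{O_\eta(\beta)}|G|)$ and is built in expected time $\tO(\Gamma2^{O_\eta(\beta)}|G|)$. In time $\tO(\beta^2)$, a query returns pointers to at most $\Lambda=H(\lfloor t_0\rfloor+1)(T+1)=\tO(\beta)$ lists, each of length at most $K$. If $p$ is dominant in $G$, it belongs to one of them with probability at least $e^{-\gamma\beta}/4$.
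\end{theorem}

\begin{proof}
A data point lies in at most $H$ outer nodes and in at most one shell for each. So it lies in at most $H^2$ nodes of shell trees and in at most $H$ tables. A query enters at most $H(\lfloor t_0\rfloor+1)$ shell trees. The resource bounds follow from Lemmas~\ref{lem:split} and~\ref{lem:table}.

By Lemma~\ref{lem:outer}, with probability at least $1/2$ the query visits an outer node $(S,o,g)$ with $p\in S$ and $\ex_o(q,p)\le t_0$. For every $y\in S$,
\[
d(q,o)+s_o(p)-t_0\le s_q(p)\le s_q(y)\le d(q,o)+s_o(y).
\]
Thus $p$ lies in one of the shells $S_j$. It is dominant in that shell and in any leaf containing it. Lemmas~\ref{lem:shell} and~\ref{lem:table} contribute the further factors $e^{-\gamma\beta}$ and $1/2$.
\end{proof}

\section{Soft nearest neighbors}

A point of soft rank $N$ is likely to be dominant in a random group containing a $1/(2N)$ fraction of the data. \softAlg{}, Algorithm~\ref{alg:soft}, tries all group sizes. Let $I=\lceil\log_2(2n)\rceil$ and $R=\lceil32e^{\gamma\beta}\ln n\rceil$. Once the structure is built, let $Q_q(p)$ be the probability that a draw for $q$ returns $p$.

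\begin{algorithm}[ht]
\caption{\softAlg}\label{alg:soft}
\begin{algorithmic}[1]
\REQUIRE dataset $\D$
\FORALL{$(i,j)\in[I]\times[R]$}
\STATE Assign each point independently and uniformly to one of $2^i$ groups, and record its group
\STATE Build \domAlg{} on every nonempty group
\ENDFOR
\STATE \textbf{Draw:} pick $(i,j)$ uniformly, then one of its $2^i$ groups uniformly, and query that group with $q$
\STATE Pick a list number in $[\Lambda]$ and a position in $[K]$ uniformly
\STATE \textbf{Return} the point in that position of that list, or $\bot$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:proposal}
A draw takes time $\tO(\beta^2)$, and $Q_q(p)$ can be computed exactly in time $\tO(\beta^2e^{\gamma\beta})$. Let $L=4IR\Lambda K=\tO(\beta e^{(\delta_b+7\gamma)\beta})$. For each $q$, with probability at least $1-n^{-3}$ over the construction,
\begin{equation}\label{eq:proposal}
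Q_q(p)\ge\frac1{L\,N_\beta(p;\D)}\qquad\text{for all }p\in\D .
\end{equation}
\end{lemma}

\begin{proof}
A draw makes one query to \domAlg{}. To compute $Q_q(p)$, query the group of $p$ for each $(i,j)$, and let $c_{ij}$ be the number of returned lists that contain $p$. Lists are stored in order of label, so membership is a binary search. Then
\[
Q_q(p)=\sum_{i,j}\frac{c_{ij}}{IR\,2^i\Lambda K}.
\]

Fix $p$, let $N=N_\beta(p;\D)$, and take $i\in[I]$ with $2N\le2^i<4N$. For each $j$, the group $G$ of $p$ satisfies $\Ex[N_\beta(p;G)-1]=(N-1)/2^i<1/2$. So $p$ is dominant in $G$ with probability at least $1/2$. By Theorem~\ref{thm:dom}, $c_{ij}\ge1$ with probability at least $e^{-\gamma\beta}/8$, independently for different $j$. All $R$ attempts fail with probability at most $n^{-4}$, and one success gives \eqref{eq:proposal} for $p$. A union bound over $p$ finishes the proof.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
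For every $\eta\in(0,1)$ there is $C=C(\eta)\ge e$ such that the following holds for all $M$, $\D$ and $\beta\ge1$. \softAlg{} has size $\tO(C^\beta n)$, and is built in expected time $\tO(\Gamma C^\beta n)$ if centers cost $\Gamma$. For each $q\in M$, with probability at least $1-n^{-3}$ over the construction, it supports the following for every $\beta$-tame kernel and every $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] In time $\tO(e^{(\delta_b+\eta)\beta}/\eps^2)$ it returns an estimate that lies in $(1\pm\eps)Z(q)$ with probability at least $1-n^{-3}$.
\item[(b)] Given a correct estimate from (a) with $\eps=1/2$, it returns independent samples distributed exactly as $\pi_q$, each in expected time $\tO(e^{(\delta_b+\eta)\beta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The size and construction time follow by summing Theorem~\ref{thm:dom} over the $IR$ partitions. Assume \eqref{eq:proposal}. Draw $p$ and set $W=f(s_q(p))/Q_q(p)$, with $W=0$ if the draw is $\bot$. Every point has positive probability, so $\Ex W=Z(q)$. By \eqref{eq:proposal} and \eqref{eq:rank},
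\[
0\le W\le L\,Z(q).
\]
By the Chernoff bound, the mean of $O(L\eps^{-2}\log n)$ independent copies of $W$ has the accuracy required in (a).

For (b), let $\hat Z\in[Z(q)/2,3Z(q)/2]$. Draw repeatedly, and accept a draw with probability $W/(2L\hat Z)\le1$. In one trial, $p$ is drawn and accepted with probability $f(s_q(p))/(2L\hat Z)$. So the accepted point has distribution $\pi_q$, and the expected number of trials is at most $3L$.

Finally, $L$ trials take time $\tO(\beta^3e^{(\delta_b+8\gamma)\beta})=\tO(e^{(\delta_b+\eta)\beta})$, because $\eta=10\gamma$.
\end{proof}

Since $e^{\delta_b}=2^{1-1/b}$ and $\eta$ is arbitrary, this is the bound stated in the introduction.

\subsection{Attention}

In the \emph{attention problem}, each $x\in\D$ has a value $y_x$ in the unit ball of a Euclidean space, the kernel is $e^{-\beta s}$, and we are given $n$ queries. For each query $q$ we must output a number in $(1\pm\eps)Z(q)$ and a vector within distance $\eps$ of $\sum_x\pi_q(x)y_x$. With probability at least $2/3$, all outputs must be correct.

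\begin{theorem}\label{thm:att}
Suppose that centers cost $\Gamma=n^{o(1)}$ and that $1/\eps=n^{o(1)}$.
\begin{enumerate}
\item[(a)] Attention takes time $\tO(2^{O(\beta)}(\Gamma+\eps^{-2})n)$. This is $n^{1+o(1)}$ for $\beta=o(\log n)$.
\item[(b)] For all $\xi\in(0,1)$ and $B\ge1$ there is $c>0$ such that attention takes time $O(n^{2-c})$ whenever $\beta\le B\ln n$ and $\delta_b\beta\le(1-\xi)\ln n$.
\end{enumerate}
Part (b) covers $\beta\le(1-\xi)\log_2n$ for every $b$, and every $\beta=O(\log n)$ in $\Hyp_r$.
\end{theorem}

\begin{proof}
The average value of $s$ independent samples from $\pi_q$ is within $s^{-1/2}$ of its mean in expectation. By the bounded differences inequality, $O(\eps^{-2}\log n)$ samples give error at most $\eps$ with probability $1-n^{-3}$. Apply Theorem~\ref{thm:main} with $\eta=1/2$, take a union bound over the queries, and abort if the run exceeds a large constant times the stated time. This proves (a).

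For (b), a $\beta$-tame kernel remains tame when $\beta$ increases. So we may take the largest $\beta$ allowed, and then $\beta\ge(1-\xi)\ln n$. Put $\eta=\xi/(2B)$, $C=C(\eta)$ and $\tau=1/(2B\ln C)<1$. Build \softAlg{} with $\tau\beta$ in place of $\beta$, which is permitted for large $n$. This takes time $\tO(\Gamma n^{3/2})$. By concavity of $t\mapsto t^\tau$,
\[
N_{\tau\beta}(p;\D)\le n^{1-\tau}N_\beta(p;\D)^\tau\le n^{1-\tau}N_\beta(p;\D).
\]
Thus \eqref{eq:proposal} holds for $\beta$ once the $L$ of this structure is multiplied by $n^{1-\tau}$. The proof of Theorem~\ref{thm:main} now gives, for each query, time
\[
\tO\bigl(n^{1-\tau}e^{(\delta_b+\eta)\tau\beta}/\eps^2\bigr)=\tO\bigl(n^{1-\tau\xi/2}/\eps^2\bigr),
\]
since $(\delta_b+\eta)\beta\le(1-\xi/2)\ln n$. Any $c<\tau\xi/2$ works.
\end{proof}

\section{Hardness}

The Orthogonal Vectors Conjecture (OVC) says that for every $c>0$ there is $c'$ such that no randomized algorithm decides in time $O(N^{2-c})$ whether two sets of $N$ vectors in $\{0,1\}^{c'\log N}$ contain an orthogonal pair, one vector from each set. It follows from the randomized Strong Exponential Time Hypothesis \cite{Wil05}. By padding, it excludes time $O(N^{2-c})$ for every $c>0$ in dimension $k=\lceil\log^2N\rceil$.

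Let $\mathcal P_k$ be the manifold of positive definite $k\times k$ matrices with the affine-invariant distance $d_{\mathcal P}(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F$. It is complete, simply connected and homogeneous \cite[Chapter II.10]{BH99}. Its sectional curvature on orthonormal symmetric matrices $U,V$ at the identity is $-\|UV-VU\|_F^2/4\in[-1,0]$. We form the upper half space over it,
\[
M_k=\mathcal P_k\times(0,\infty),\qquad\text{with metric }(g_{\mathcal P}+dy^2)/y^2 .
\]
This warped product is complete and simply connected, and by the curvature formula of \cite{BO69} its sectional curvature at height $y$ lies in $[-1-y^2,-1]$. A geodesic of $\mathcal P_k$ times $(0,\infty)$ is a copy of the hyperbolic upper half plane, and $(B,y)\mapsto(d_{\mathcal P}(A,B),y)$ is a $1$-Lipschitz map to that plane. Hence
\begin{equation}\label{eq:half}
\cosh d\bigl((A,y),(B,y')\bigr)=1+\frac{d_{\mathcal P}(A,B)^2+(y-y')^2}{2yy'} .
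\end{equation}
The geometric operations in $M_k$ reduce to products, exponentials and logarithms of $k\times k$ matrices. The instances below have zero offsets and rational coordinates of $O(k)$ bits, and the lower bounds allow algorithms to use these coordinates freely.

\begin{theorem}\label{thm:hard}
Assume OVC, fix $\xi\in(0,1)$, and use the kernel $e^{-\beta s}$ on $M_k$.
\begin{enumerate}
\item[(a)] No data structure with preprocessing time $\mathrm{poly}(n,k,2^\beta)$ estimates $Z(q)$ to relative error $1/2$, with probability $2/3$, in query time $(2-\xi)^\beta n^{o(1)}\mathrm{poly}(k)$.
\item[(b)] For $\beta=(1+\xi)\log_2n$ and $\eps=1/10$, there is no $c>0$ for which attention can be solved in time $n^{2-c}\mathrm{poly}(k)$. This holds even if only the weighted averages are required.
\end{enumerate}
On the hard instances centers cost $k^2$, so Theorems~\ref{thm:main} and~\ref{thm:att} apply to them with $b=\infty$ and polylogarithmic $\Gamma$.
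\end{theorem}

\begin{proof}
Take an instance with $k=\lceil\log^2N\rceil$ and no zero vector. Let $t=k\ln2$, and let $P_a$ be the orthogonal projection onto the line through $a$. A vector $a$ of the first set becomes a data point, and a vector $a'$ of the second set becomes a query:
\[
x_a=(\exp(tP_a),1),\qquad q_{a'}=(\exp(-tP_{a'}),1).
\]
These are rational, since $\exp(\pm tP)=\mathrm{Id}+(2^{\pm k}-1)P$ for a projection $P$.

Let $\psi$ be the angle between $a$ and $a'$, and take a plane containing both. The matrix $\exp(tP_{a'})\exp(tP_a)$ is the identity on the orthogonal complement of this plane. On the plane it has determinant $e^{2t}$ and trace $2e^t+(e^t-1)^2\cos^2\psi$. Its eigenvalues there are therefore $e^{t\pm\rho}$, where $0\le\rho\le t$ and
\[
\cosh\rho-1=(\cosh t-1)\cos^2\psi .
\]
The squared distance in $\mathcal P_k$ is $(t+\rho)^2+(t-\rho)^2$. By \eqref{eq:half},
\[
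\cosh d(q_{a'},x_a)=1+t^2+\rho^2 .
\]
For orthogonal vectors $\rho=0$. Otherwise $\cos\psi\ge1/k$, and \eqref{eq:mono} gives $\rho\ge t-2\ln k$. Define
\[
d_0=\arccosh\bigl(\tfrac54+t^2\bigr),\qquad d_1=\arccosh\bigl(1+t^2+(t-2\ln k)^2\bigr).
\]
For large $k$, orthogonal pairs are at distance at most $d_0$ and all other pairs are at distance at least $d_1$. Moreover $d_1-d_0\to\ln2$. So for any fixed $\xi'>0$ and $\beta=(1+\xi')\log_2n$,
\begin{equation}\label{eq:gap}
ne^{-\beta d_1}=o(e^{-\beta d_0})\qquad\text{as }n,k\to\infty .
\end{equation}

For (a), choose $\xi'>0$ so small that this $\beta$ has $(2-\xi)^\beta\le n^{1-\xi'}$. Cover the first set by $O(N/n)$ blocks of size $n=\lceil N^\nu\rceil$. Here $\nu>0$ is a constant small enough that preprocessing one block takes time $\sqrt N\,\mathrm{poly}(k)$. Run every query on every block, and take medians over $O(\log N)$ independent copies. If a block contains a vector orthogonal to $a'$, then $Z(q_{a'})\ge e^{-\beta d_0}$. Otherwise $Z(q_{a'})\le ne^{-\beta d_1}$. By \eqref{eq:gap} the estimates distinguish these cases. The total time is $N^{3/2+o(1)}+N^{2-\nu\xi'+o(1)}$, contrary to OVC.

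For (b), give every $x_a$ the value $1$. Add the point $(\mathrm{Id},1/2)$ with value $0$, and repeat one query, so that $n=N+1$. By \eqref{eq:half} the new point is at distance exactly $d_0$ from every query. The weighted average for $q_{a'}$ is at least $1/2$ if $a'$ has an orthogonal partner. Otherwise it is $o(1)$, by \eqref{eq:gap} with $\xi'=\xi$. So error $1/10$ decides the instance.

Finally, these datasets have diameter at most $2\ln k+O(1)$, and $\ln y$ is $1$-Lipschitz on $M_k$. On the ball in Lemma~\ref{lem:find} we thus have $y=O_\alpha(k^2)$, and the curvature is at least $-O_\alpha(k^4)$. Hence centers cost $k^2$.
\end{proof}

For completeness, we record that the range $\beta=O(\log n)$ for hyperbolic space cannot be extended, and that flat space is hard already at $\beta=1$. Both facts follow from a theorem of Rubinstein \cite[Theorem 4.1]{Rub18}: under OVC, for each $c>0$ there is $\eps'>0$ such that approximating the Euclidean closest pair between two sets of $n$ vectors in $\{0,1\}^{O(\log n)}$ within a factor $1+\eps'$ needs time $\Omega(n^{2-c})$.

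\begin{lemma}
Under OVC, estimating $Z(q)$ to relative error $1/2$ for $n$ queries needs time $n^{2-o(1)}$ in $\Hyp_r$ if $\beta/\log n\to\infty$, and in $\R^r$ if $\beta=1$. Here $r=O(\log^2n)$.
\end{lemma}

\begin{proof}
For such an estimate $\hat Z$, the number $-\beta^{-1}\ln\hat Z$ is within $\ln(2n)/\beta$ of the nearest neighbor distance. A vector common to both sets can be found by sorting, so assume that all distances between the sets are at least $1$. Place the vectors at height $1$ in the upper half space model, where $\cosh d=1+\|a-a'\|^2/2$. An additive error $o(1)$ in $d$ then determines $\|a-a'\|$ within a factor $1+o(1)$. In $\R^r$, scaling the vectors by $\log^2n$ has the same effect.
\end{proof}

\section{Conclusion}

An upper bound of $-1$ on the curvature is enough to make soft nearest neighbor search fast in any dimension, and the price of sharpening the weights is $2^\beta$, up to an arbitrarily small change in the base. Our lower bound uses curvature that grows polylogarithmically with $n$, and we do not know whether the base $2^{1-1/b}$ is optimal for fixed $1<b<\infty$. Kernels such as $e^{-\beta d^2}$ and $e^{-\beta\cosh d}$ are not tame and are not covered. The constant $C(\eta)$ in our proof is very large and we report no experiments, so a practical version remains to be found.

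\appendix
\section{Details for \centerAlg}

A center is a near-critical point of a smoothed sum of distances. \centerAlg{}, Algorithm~\ref{alg:center}, runs gradient descent on this sum. To avoid any dependence on the diameter, it starts from a weighted median along a geodesic between two data points.

\begin{algorithm}[ht]
\caption{\centerAlg}\label{alg:center}
\begin{algorithmic}[1]
\REQUIRE distribution $\mu$ on $S\subseteq\D$, accuracy $\alpha\in(0,1)$, curvature bound $b'\ge1$
\LOOP
\STATE Fix $x\in S$, draw $y\sim\mu$, and let $\zeta$ be the unit speed geodesic from $x$ to $y$
\STATE $t_z\leftarrow\frac12\bigl(d(z,x)-d(z,y)+d(x,y)\bigr)$ for $z\in S$
\STATE $o\leftarrow\zeta(\hat t)$, where $\hat t$ is a $\mu$-weighted median of the numbers $t_z$
\FOR{$\lceil30b'/\alpha^2\rceil$ steps}
\STATE $v\leftarrow\sum_z\mu(z)v_o(z)$
\STATE If $\|v\|\le\alpha$, \textbf{Return} $o$
\STATE $o\leftarrow\exp_o(v/(5b'))$
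\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:find}
Every distribution $\mu$ on $\D$ has a $0$-center. Suppose that the curvature is at least $-(b')^2$ on the ball of radius $\operatorname{diam}(\D)+7/\alpha^2$ around some data point. Then \centerAlg{} returns an $\alpha$-center in expected time $O(b'|S|/\alpha^2)$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=2t^2$ for $t\le1/4$ and $\varphi(t)=t-1/8$ otherwise. Define
\[
F(o)=\sum_z\mu(z)\varphi(d(o,z)),\qquad F_1(o)=\sum_z\mu(z)d(o,z).
\]
Then $F_1-1/8\le F\le F_1$, and $F$ is continuously differentiable with gradient $-\sum_z\mu(z)v_o(z)$. It tends to infinity with $d(o,\D)$, so it has a minimizer $o^*$. This is a $0$-center.

\emph{The starting point.} Define $t_z\in[0,d(x,y)]$ by the formula in the algorithm for every $z\in M$. For $0\le t\le d(x,y)$, put
\[
\Delta_z(t)=\max\{d(z,x)-t,\ d(z,y)-d(x,y)+t\}=\tfrac12\ex_z(x,y)+|t-t_z| .
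\]
We claim that
\begin{equation}\label{eq:line}
\Delta_z(t)\le d(z,\zeta(t))\le\Delta_z(t)+\ln2 .
\end{equation}
The first inequality is the triangle inequality. The second is immediate at the endpoints. At an interior point $\zeta(t)$, the direction of $z$ makes an angle of at least $\pi/2$ with that of $x$ or that of $y$. The corresponding excess is at most $\ln2$ by Lemma~\ref{lem:excess}, which proves the claim.

The weighted median minimizes $\sum_z\mu(z)\Delta_z(t)$, so $F_1(\zeta(\hat t))\le\min_tF_1(\zeta(t))+\ln2$. By Lemma~\ref{lem:center}, with probability at least $1/4$ we have $\ex_{o^*}(x,y)\le\ln4$. In that case \eqref{eq:line} with $z=o^*$ shows that $\zeta$ passes within $2\ln2$ of $o^*$. Since $F_1$ is $1$-Lipschitz,
\[
F(\zeta(\hat t))\le F(o^*)+3\ln2+1/8<F(o^*)+3 .
\]

\emph{The descent.} The steps in one round have total length at most $7/\alpha^2$. Balls in $M$ are convex, so the steps, and the geodesics joining their points to the data, stay in the given ball. There the Hessian comparison theorem \cite{Pet16} bounds the Hessian of $d(\cdot,z)$ at distance $t$ by $b'\coth(b't)\le b'+1/t$ in the nonradial directions. Since $\varphi''\le4$ and $\varphi'(t)=\min\{1,4t\}$, the restriction of $F$ to a unit speed geodesic in the ball is $C^1$ and piecewise $C^2$, with second derivative at most $b'+4\le5b'$. A step with $\|v\|>\alpha$ therefore lowers $F$ by more than $\alpha^2/(10b')$.

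A round that starts below $F(o^*)+3$ cannot take $\lceil30b'/\alpha^2\rceil$ such steps, so it returns. The expected number of rounds is at most $4$. The weighted median and each step take time $O(|S|)$.
\end{proof}

\end{document}
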